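# The Exact Price of Debiasing in Social Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social machine learning, agents train classifiers separately, subtract the training mean from each, and accumulate the centered scores over a graph. We determine how much of the optimal error exponent, the Chernoff information $C$, survives this debiasing step, and which training loss preserves the most. For $K$ agents, the best exponent that debiased scores can guarantee is exactly $K\Psi(C/K)$ for an explicit function $\Psi$. It decreases to $\frac{1-\log 2}{2}C$ as $K$ grows. If all agents use the unscaled minimizer of a common loss, there is also a ceiling: no loss and no combination policy guarantees an exponent above $1.5936\ldots$, however large $C$ is. We compute the guarantee of the square loss exactly. It is optimal for $C\le 8$ and as $C\to\infty$, and within 2% of optimal in between. The hinge loss guarantees zero, and the guarantees of the logistic and exponential losses vanish as the bound on the classifiers grows. Rescaling each score according to its training risk removes the ceiling, and we give a finite-sample bound for this strategy.

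*Keywords:* Social machine learning, debiasing, error exponent, Chernoff information, surrogate loss

## 1. Introduction

Social machine learning (SML) [1, 2] lets a network classify a stream of observations without knowing the likelihood models. Each agent first fits a score to labeled data and subtracts the average of that score over its training set. The agents then run a social learning recursion in which these *debiased* scores replace the log-likelihood ratios.

Hu, Bordignon, Kayaalp and Sayed [1] analyzed this strategy for a large family of convex losses that includes the logistic, exponential and hinge losses. They showed that, after successful training, the probability of error decays with exponent at least $\delta^2/(2\beta^2)$. Here $\delta$ is a decision margin and $\beta$ bounds the classifiers.

Debiasing protects against poorly trained models, but it also changes well-trained ones. The true log-likelihood ratio generally has a nonzero training mean, so subtracting that mean moves the decision threshold even when training is perfect. This raises two questions. *How much of the optimal error exponent is lost to debiasing? Which loss should be used, given that its minimizer will be debiased?*

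We answer both in the worst case over the likelihood models. The answers involve the maximum and the positive zero of one function:

$$
g(t)\triangleq 1-e^{-t}-\frac t2,\qquad \theta\triangleq g(\log 2)=\frac{1-\log 2}{2}=0.15342\ldots,\qquad g(\tau)=0,\quad \tau=1.59362\ldots \tag{1}
$$

Theorem 1 shows that $\theta$ is the exact fraction of the Chernoff information that debiased scores can guarantee. Theorem 2 shows that the guarantee of any fixed loss is also at most $\tau$, and that the square loss attains both constants. Theorem 3 characterizes the losses with a positive guarantee and computes the ceiling of each. Theorem 4 treats finite training sets and finite streams.

***Related works.*** With known likelihoods, the optimal exponent is the Chernoff information [4]. Social learning attains it if the combination matrix is doubly stochastic or the scores are divided by the Perron weights; see [5, 6], which also study sub-exponential terms. For learned scores, Braca et al. [7] derive the large deviations of a given statistic with a given threshold. Hu, Kayaalp and Sayed [3] show that centering at the midpoint of the two class means maximizes the decision margin. Our results give the cost of that choice in terms of the error exponent.

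The closest result is due to Suresh [8]. He studied the single-agent test that sums $(p-q)/(p+q)$, where $p$ and $q$ are the two densities, and proved that its sample complexity is optimal up to a constant. He also showed that Scheffé's test lacks this property. These two tests correspond to the square loss and the hinge loss. The Bernoulli pair that is extremal below appears in his lower bound on robustness. Other bounded statistics are studied in [9, 10], and the relation between losses, posterior probabilities and divergences is developed in [11, 12].

For one agent, Theorem 1 replaces the order bound of [8] with the exact worst-case exponent at every value of the Chernoff information. To our knowledge, this curve, the network ceiling and the resulting comparison of losses are new.

*Notation:* Logarithms are natural, $y^+=\max\{y,0\}$, and $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence. $\mathbb E_P$ is expectation under $P$. A tilde marks quantities computed from a finite training set.

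## 2. The social machine learning strategy

There are $K$ agents and two classes, $\pm1$. The observations of agent $k$ have law $P_k$ under class $+1$ and law $Q_k$ under class $-1$. Training labels are equiprobable, so training features have law $M_k=(P_k+Q_k)/2$. Define $u_k$, with values in $[-1,1]$, by

$$
dP_k=(1+u_k)\,dM_k,\qquad dQ_k=(1-u_k)\,dM_k .
$$

Thus $u_k(h)$ is the posterior mean of the label, and $\mathbb E_{M_k}u_k=0$. We also use the Le Cam divergence and a transform of it:

$$
\Delta_k\triangleq \mathbb E_{M_k}u_k^2,\qquad x_k\triangleq\log\frac{1+\Delta_k}{1-\Delta_k}\in[0,\infty].
$$

### 2.1. Training phase

Agent $k$ minimizes the average of $\Phi(\gamma f(h))$ over its labeled pairs $(h,\gamma)$. Our assumptions follow [1].

**Assumption 1 (Loss function).** The loss $\Phi:\mathbb R\to\mathbb R_+$ is convex and non-increasing, and $\Phi'(0)$ exists and is negative.

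**Assumption 2 (Bounded classifiers).** Admissible functions satisfy $|f|\le\beta$.

To separate the effect of debiasing from estimation error, Sections 3 and 4 consider *ideal training*: averages are replaced by expectations, and every measurable $f$ with $|f|\le\beta$ is admissible. The trained function is then $\psi(u_k)$, where the *link* $\psi(u)$ is the minimizer of least modulus of

$$
y\mapsto \tfrac{1+u}{2}\Phi(y)+\tfrac{1-u}{2}\Phi(-y),\qquad |y|\le\beta .
$$

The link is odd. It is positive on $(0,1]$ because $\Phi'(0)<0$, and non-decreasing because $\Phi(y)-\Phi(-y)$ is non-increasing. It is continuous at $1$ because a limit of minimizers is a minimizer. After debiasing, the score of agent $k$ is

$$
c_k=\psi(u_k)-\mathbb E_{M_k}\psi(u_k). \tag{2}
$$

More generally, we call any bounded score with $\mathbb E_{M_k}c_k=0$ *debiased*.

By the *square loss* we mean $\Phi(y)=((1-y)^+)^2$ with $\beta=1$. Its link is $\psi(u)=u$, so $c_k=u_k$.

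### 2.2. Prediction phase

Given the true class $\gamma_0$, the observations $h_{k,i}$ are independent across agents $k$ and times $i$, as in [1]. The agents run

$$
\lambda_{k,i}=\sum_{\ell=1}^K a_{\ell k}\big(\lambda_{\ell,i-1}+c_\ell(h_{\ell,i})\big),\qquad \lambda_{k,0}=0, \tag{3}
$$

and decide according to the sign of $\lambda_{k,i}$.

**Assumption 3 (Combination policy).** The matrix $A=[a_{\ell k}]$ is left-stochastic and primitive.

Let $p$ be the Perron vector of $A$. The powers of $A$ converge geometrically, so

$$
T_k\triangleq\sum_{j\ge1}\sum_{\ell=1}^K\Big|\frac{[A^j]_{\ell k}}{p_\ell}-1\Big|<\infty .
$$

The probability of error after $S$ rounds and the error exponent are

$$
P^e_{k,S}\triangleq\max_{\gamma_0=\pm1}\mathbb P(\gamma_0\lambda_{k,S}\le0),\qquad I\triangleq\min_k\liminf_{S\to\infty}-\frac1S\log P^e_{k,S}.
$$

For $0<s<1$, let $z_k(s)=\mathbb E_{M_k}(1+u_k)^{1-s}(1-u_k)^s$. The individual and network Chernoff informations are

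$$
C_k\triangleq\sup_s\,[-\log z_k(s)],\qquad C_{\rm net}\triangleq\sup_s\Big[-\sum_k\log z_k(s)\Big]\le\sum_kC_k .
$$

The benchmark $C_{\rm net}$ is the best exponent of a centralized test that knows all the likelihoods [4].

## 3. The best exponent under debiasing

We first allow arbitrary debiased scores. Define

$$
w(\Delta)\triangleq\frac{1}{1+\Delta}\log\frac{2}{1-\Delta},\qquad
\Psi(x)\triangleq w\big(\tanh\tfrac x2\big)-\log2=\frac{1+e^{-x}}{2}\log(1+e^x)-\log 2 .
$$

We have $\Psi(0)=0$, and $\Psi'(x)=\frac12\big(1-e^{-x}\log(1+e^x)\big)$ increases from $\theta$ to $1/2$ on $[0,\infty)$. Hence $\Psi$ is convex and increasing, and $\theta x\le\Psi(x)\le x/2$.

The worst case will be the model $\mathsf Z(x)$, in which an event can occur under one class only:

$$
\mathsf Z(x):\qquad P=\mathrm{Ber}(1-e^{-x}),\qquad Q=\mathrm{Ber}(0).
$$

For this model, $z(s)=e^{-(1-s)x}$ and $\Delta=\tanh(x/2)$, and $u$ takes the values $1$ and $-\Delta$. Its Chernoff information is $x$, and a network of such models has $C_{\rm net}=\sum_kC_k$.

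Call a decision rule *majority-consistent* if it has the following property for every $\alpha\in[0,1]\setminus\{\frac12\}$. When the $h_{k,i}$ are drawn independently from $\alpha P_k+(1-\alpha)Q_k$, the rule outputs $\operatorname{sign}(\alpha-\frac12)$ with probability tending to one.

**Theorem 1 (Price of debiasing).** *Let Assumption 3 hold.*

*(a) If all $C_k$ are finite, the debiased scores $c_k=w(\Delta_k)u_k/p_k$ achieve*

$$
I\ \ge\ \sum_{k}\Psi(x_k)\ \ge\ \sum_{k}\Psi(C_k).
$$

*(b) Suppose that agent $k$ has model $\mathsf Z(C_k)$, with $0<C_k<\infty$. Then every choice of debiased scores has $I\le\sum_k\Psi(C_k)$. The same bound holds for every majority-consistent rule, even a centralized one that knows the likelihoods.*

*Proof.* See Appendix A. ∎

**Corollary 1 (Minimax exponent).** *Over networks of $K$ agents with $C_{\rm net}=C\in(0,\infty)$, the largest exponent that debiased scores can guarantee is $K\Psi(C/K)$. It decreases to $\theta C$ as $K\to\infty$.*

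*Proof.* Apply Jensen's inequality in part (a), and take $C_k=C/K$ in part (b). ∎

In the worst case, debiasing therefore multiplies the number of observations needed for a very small error by $1/\theta\approx6.52$. In return, any debiased scores with a positive margin are majority-consistent. Part (b) shows that no other method obtains this robustness at a lower worst-case cost.

For $K=1$, the proof bounds the error of the test of [8] by $e^{-S\Psi(C_1)}$ at every sample size $S$.

To compare with [1], take $K$ identical agents, a doubly stochastic $A$ and the square loss. The scale factors in part (a) are then equal and can be dropped. The exponent given by [1, Theorem 3] is at most $\Delta^2/2$, whereas part (a) gives at least $(1-\log2)K\Delta$.

## 4. The choice of the loss function

The scores in Theorem 1 have agent-dependent scale factors. We now return to the strategy of [1], in which every agent uses (2).

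Fix a combination matrix $A_K$ for each network size $K$. For $C>0$, the *guarantee* of a link $\psi$ is

$$
G_\psi(C)\triangleq\inf\big\{I:\ K\ge1,\ \text{models with } C_{\rm net}\ge C\big\}.
$$

Define

$$
\Lambda(t,x)\triangleq-\log\Big[(1-e^{-x})e^{-t}+e^{-x+t\tanh(x/2)}\Big],\qquad \Lambda(t,\infty)\triangleq t .
$$

This is $-\log\mathbb E_Pe^{-tu}$ for the model $\mathsf Z(x)$. Finally, let

$$
V(x,C)\triangleq\max_{0\le t\le\tau}\big\{\Lambda(t,x)+(C-x)^+g(t)\big\},\qquad G^\star(C)\triangleq\inf_{x\ge0}V(x,C).
$$

**Theorem 2 (Universal ceiling and optimality of the square loss).** *Let Assumptions 1–3 hold.*

*(a) With the square loss and doubly stochastic matrices $A_K$, the guarantee equals $G^\star(C)$.*

*(b) For every loss, every $\beta$ and every choice of the matrices $A_K$,*

$$
G_\psi(C)\le\min\big\{\theta C,\ \tau,\ (1+e^{-4})\,G^\star(C)\big\}.
$$

*(c) We have $G^\star(C)=\theta C$ for $C\le8$, and $\tau-24e^{11-C}\le G^\star(C)\le\tau$ for all $C$.*

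*Proof.* See Appendix B. ∎

Since $1+e^{-4}<1.02$, no loss improves on the square loss by 2% at any value of $C$.

The ceiling $\tau$ does not depend on $\beta$, and it applies even if one agent observes the label itself. In the extremal network, that agent is joined by many others, each watching for a rare event that occurs only under class $+1$. Debiasing makes each of them vote slightly for $-1$ whenever its event is absent. During a period with unusually few events, they outvote the perfect agent.

The next result describes each loss individually. Let $\sigma_-$ and $\sigma_+$ be the infimum and supremum of $\psi(v)/v$ over $0<v\le1$, and set

$$
\chi\triangleq\sigma_+/\sigma_-\in[1,\infty].
$$

For $0<v\le1$, let $\tau(v)$ be the positive root of $t=(1+v)(1-e^{-t})$, so that $\tau(1)=\tau$.

**Theorem 3 (Guarantee of an arbitrary loss).** *Let Assumptions 1–3 hold, with doubly stochastic matrices $A_K$. Then*

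$$
\frac{2\theta}{\chi}\tanh\frac C2\ \le\ G_\psi(C)\ \le\ \frac{4C}{\chi}. \tag{4}
$$

*In particular, the guarantee is positive if and only if $\chi<\infty$. In that case,*

$$
\lim_{C\to\infty}G_\psi(C)=\psi(1)\inf_{0<v\le1}\frac{\tau(v)}{\psi(v)}. \tag{5}
$$

*Proof.* See Appendix C. ∎

**Corollary 2 (Standard losses).** *In the setting of Theorem 3, the guarantee is zero for the hinge loss, at most $8C/\beta$ for the logistic loss, and at most $4C/\beta$ for the exponential loss. If debiasing is omitted, the guarantee of the logistic loss tends to $C$ as $\beta\to\infty$.*

*Proof.* See Appendix C. ∎

As $\beta$ grows, the logistic score approaches the true log-likelihood ratio. Its guarantee then tends to the optimum without debiasing and to zero with debiasing. The limits in Theorem 2 are therefore due to debiasing, and do not follow from boundedness alone.

## 5. Non-asymptotic performance with limited data

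The minimum square risk of agent $k$ is $1-\Delta_k$. Each agent can therefore estimate the factor $w(\Delta_k)$ from its own training risk, in the spirit of the weights of AdaBoost [14].

Let agent $k$ have $N_k$ i.i.d. labeled samples, independent of the other training sets and of the prediction data. Let $\mathcal F_k$ be a class of functions with values in $[-1,1]$. Its approximation error and Rademacher complexity are

$$
\nu_k\triangleq\inf_{f\in\mathcal F_k}\mathbb E_{M_k}(f-u_k)^2,\qquad
\rho_k\triangleq\mathbb E\sup_{f\in\mathcal F_k}\Big|\frac1{N_k}\sum_{n=1}^{N_k}r_nf(\tilde h_{k,n})\Big|,
$$

where the $r_n$ are independent random signs. As usual, we assume that suprema are measurable and that empirical minimizers exist.

Suppose that a number $b\ge2$ is known with $\Delta_k\le1-2/b$ for all $k$. Let $\tilde f_k$ minimize the empirical square risk over $\mathcal F_k$. Write $\tilde R_k$ for the minimum value and $\tilde\mu_k$ for the training mean of $\tilde f_k$. Let $\tilde\Delta_k$ be the projection of $1-\tilde R_k$ onto $[0,1-2/b]$. The agents run (3) with

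$$
\tilde c_k=\frac{w(\tilde\Delta_k)}{p_k}\,\big(\tilde f_k-\tilde\mu_k\big). \tag{6}
$$

The factor $1/p_k$ is the known Perron correction (see [5]). It can be dropped when $A$ is doubly stochastic.

**Theorem 4 (Finite-sample error).** *Under Assumption 3, for all $S\ge1$, $y>0$ and $0<\varepsilon<1$, the scores (6) satisfy*

$$
P^e_{k,S}\le\exp\Big\{-\frac{y^2}{18\sum_\ell N_\ell^{-1}}\Big\}
+b^{2T_k}\exp\Big\{-S\Big[(1-\varepsilon)\sum_\ell\Psi(C_\ell)-\frac{b^6}{\varepsilon}\Big(y+\sum_\ell(\nu_\ell+6\rho_\ell)\Big)\Big]\Big\}.
$$

*The probability is over both training and prediction data.*

*Proof.* See Appendix D. ∎

As in [1], the first term accounts for failed training and the second for prediction. When the approximation errors and complexities vanish, the prediction exponent can be brought arbitrarily close to the optimal guarantee of Theorem 1. We have not optimized the constants in the correction term.

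## 6. Numerical illustration

The table evaluates the guarantees above. The entries come from the formulas, not from simulations.

| Chernoff information $C$ | 1 | 4 | 8 | 20 |
|---|---|---|---|---|
| One agent, square loss: $\Psi(C)$ | 0.205 | 1.353 | 3.308 | 9.31 |
| Any network size, rescaled square loss: $\theta C$ | 0.153 | 0.614 | 1.227 | 3.07 |
| Any network size, unscaled square loss: $G^\star(C)$ | 0.153 | 0.614 | 1.227 | 1.59 |
| Any network size, hinge loss | 0 | 0 | 0 | 0 |

Rescaling does not change the guarantee for $C\le8$. For large $C$, it restores linear growth in the available information.

## 7. Concluding remarks

Debiasing has two costs. The first is the factor $\theta$, which every majority-consistent rule must pay in the worst case. The second is the ceiling $\tau$, which comes from putting all agents on a common scale and is removed by a local rescaling. Among unscaled scores, those of the square loss are optimal or within 2% of optimal for every $C$.

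These are worst-case statements, and other losses can do better on particular models. They also rely on conditional independence across agents. We have not determined the best loss exactly for finite $C>8$, and we have not treated more than two classes.

## Appendix A. Proof of Theorem 1

**Lemma 1 (Standard exponent bounds).**

*(a) For bounded scores and any $t,t'\ge0$,*

$$
I\ge\min\Big\{-\sum_k\log\mathbb E_{P_k}e^{-tp_kc_k},\ -\sum_k\log\mathbb E_{Q_k}e^{t'p_kc_k}\Big\}.
$$

*(b) Suppose that a rule outputs $-1$ with probability tending to one when the data are i.i.d. with law $\prod_kU_k$. Then its exponent is at most $\sum_kD(U_k\|P_k)$. For the recursion (3), the hypothesis holds if $\sum_kp_k\mathbb E_{U_k}c_k<0$.*

*Proof.* Unrolling (3) gives $\lambda_{k,S}=\sum_{i\le S}\sum_\ell[A^{S+1-i}]_{\ell k}c_\ell(h_{\ell,i})$. Hence

$$
\Big|\lambda_{k,S}-\sum_{i\le S}\sum_\ell p_\ell c_\ell(h_{\ell,i})\Big|\le T_k\max_\ell\|p_\ell c_\ell\|_\infty . \tag{7}
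$$

Markov's inequality now gives (a), and the law of large numbers gives the last claim of (b).

Let $\pi_S$ and $\pi'_S$ be the probabilities of output $-1$ under $\prod_kU_k$ and $\prod_kP_k$, respectively. By data processing,

$$
S\sum_kD(U_k\|P_k)\ge\pi_S\log(1/\pi'_S)-\log2 .
$$

Since $\pi_S\to1$, this proves (b). ∎

The next two lemmas use the classical method of polynomial majorants for moment problems [13]. Write $\phi(u)=(1+u)e^{-tu}$, so that $\mathbb E_Pe^{-tu}=\mathbb E_M\phi(u)$.

**Lemma 2 (Quadratic majorant).** *Let $t>0$ and $0\le\Delta<1$. Let $q$ be the quadratic that matches $\phi$ in value and slope at $-\Delta$, and in value at $1$. If*

$$
\phi(-\Delta)+(1+\Delta)\phi'(-\Delta)>\phi(1), \tag{8}
$$

*then $\phi\le q$ on $[-1,1]$.*

*Proof.* By (8), the leading coefficient of $q$ is negative. So $F=q-\phi$ tends to $-\infty$ at $+\infty$. It tends to $+\infty$ at $-\infty$, where the exponential term dominates.

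The third derivative $F'''(u)=-t^2e^{-tu}(3-t(1+u))$ has a single, simple zero. By Rolle's theorem, $F$ has at most four real zeros, counted with multiplicity. The limits of $F$ force this number to be odd.

By construction, $F$ has a double zero at $-\Delta$ and a zero at $1$. These are therefore all its zeros, and $F$ changes sign only at $1$. ∎

**Lemma 3 (Extremality of the model $\mathsf Z$).** *Consider any pair $(P,Q)$ with Le Cam divergence $\Delta$, and let $x=\log\frac{1+\Delta}{1-\Delta}$.*

*(a) The Chernoff information of the pair is at most $x$.*

*(b) Both $\mathbb E_Pe^{-tu}$ and $\mathbb E_Qe^{tu}$ are at most $e^{-\Lambda(t,x)}$ for $0\le t\le\tau$. If $\Delta<1$, this also holds for $t=w(\Delta)$, where $\Lambda(t,x)=\Psi(x)$.*

*Proof.* The cases $\Delta\in\{0,1\}$ are immediate, so let $0<\Delta<1$. Unmarked expectations are under $M$.

(a) Expanding $\mathbb E(1\mp u)(u\pm\Delta)^2\ge0$ gives $|\mathbb Eu^3|\le\Delta(1-\Delta)$. Put $a=2s-1$. The weighted geometric–harmonic mean inequality, followed by Cauchy–Schwarz, gives

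$$
z(s)\ge\mathbb E\frac{1-u^2}{1+au}\ge\frac{(1-\Delta)^2}{\mathbb E(1-u^2)(1+au)}=\frac{(1-\Delta)^2}{1-\Delta-a\,\mathbb Eu^3}\ge\frac{1-\Delta}{1+\Delta}=e^{-x}.
$$

(b) We first check (8) for $0<t\le\tau$. Since $t<2$, the second derivative $\phi''(u)=te^{-tu}(t(1+u)-2)$ is negative on $[-1,0]$. So $\phi(u)+(1-u)\phi'(u)$ is strictly decreasing there. Its value at $0$ is $2-t$, which is at least $2e^{-t}=\phi(1)$ because $g(t)\ge0$. This proves (8).

For $t=w(\Delta)$, we have $\phi(-\Delta)=\phi(1)=2e^{-t}$. The derivative $\phi'$ changes sign once, from positive to negative. Hence $\phi'(-\Delta)>0$, and (8) holds again.

Lemma 2 now gives $\mathbb E\phi(u)\le\mathbb Eq(u)$. The right side depends only on $\mathbb Eu=0$ and $\mathbb Eu^2=\Delta$, so we may evaluate it in the model $\mathsf Z(x)$. There $u\in\{-\Delta,1\}$, so $q(u)=\phi(u)$, and the value is $e^{-\Lambda(t,x)}$. For $t=w(\Delta)$, it equals $2e^{-t}=e^{-\Psi(x)}$.

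Exchanging $P$ and $Q$ replaces $u$ by $-u$ and gives the other bound. ∎

*Proof of Theorem 1.* Part (a) follows from Lemma 1(a) with $t=t'=1$, Lemma 3, and the monotonicity of $\Psi$.

For part (b), first consider a majority-consistent rule. Apply Lemma 1(b) with $U_k=\alpha P_k+(1-\alpha)Q_k$, and let $\alpha\uparrow\frac12$. The exponent is at most $\sum_kD(M_k\|P_k)$. In the model $\mathsf Z(x)$,

$$
D(M\|P)=\frac{1-e^{-x}}2\log\frac12+\frac{1+e^{-x}}2\log\frac{1+e^{x}}{2}=\Psi(x).
$$

Now take debiased scores, and let $\delta=\sum_kp_k\mathbb E_{P_k}c_k$. Under the mixture with parameter $\alpha$, the random walk in (7) has drift $(2\alpha-1)\delta$. If $\delta>0$, the rule is majority-consistent and the bound applies.

If $\delta\le0$ and the increments under class $+1$ are not almost surely zero, the law of large numbers or the central limit theorem gives $I=0$. If the increments are almost surely zero, then each $c_k$ is constant, since the agents are independent and $P_k$ charges both points. Each $c_k$ is then zero, and again $I=0$. ∎

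## Appendix B. Proof of Theorem 2

Primes on $\Lambda$ denote derivatives in $t$. For $0<x<\infty$ and $\Delta=\tanh(x/2)$, the function $\Lambda(\cdot,x)$ is strictly concave, and

$$
\Lambda'(t,x)=2\Delta e^{\Lambda(t,x)-t}-\Delta . \tag{9}
$$

Its maximum is thus at $w(\Delta)>\log2$. Also, $\Lambda(0,x)=0$ and $\Lambda(t,x)\le t$ for $t\ge0$. In particular,

$$
V(0,C)=\theta C,\qquad V(C,C)\le\tau . \tag{10}
$$

**Lemma 4 (Weak and strong agents).**

*(a) If $0\le x\le4$ and $\log2\le t\le\tau$, then $\Lambda(t,x)\ge xg(t)$.*

*(b) For all $x\ge0$, $\Lambda(\tau,x)\ge\tau-\log(1+24e^{-x})$. For $x\ge4$, this exceeds $1.229$, and hence exceeds $8\theta$.*

*Proof.* (a) First take $t=L\triangleq\log2$. Then $\Lambda=-\log(1-y)$, where

$$
y=\frac{1-(1-\Delta)2^\Delta}{1+\Delta}=\frac{\Delta}{1+\Delta}\sum_{j\ge0}\frac{L^j}{j!}\Big(1-\frac{L}{j+1}\Big)\Delta^j .
$$

All coefficients are positive, so $\Lambda$ increases with $\Delta$. The first three coefficients are $2\theta$, $0.4529\ldots$ and $0.1847\ldots$. Hence $y\ge2\theta\Delta+0.145\Delta^2$, and

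$$
\Lambda\ge y+y^2/2\ge2\theta\Delta+0.19\Delta^2+0.04\Delta^3 .
$$

We cover the range $x\le4$ in three steps.

- For $\Delta\le0.9$, the last bound is at least $2\theta\Delta+0.25\Delta^3$. The ratio $(\operatorname{artanh}\Delta-\Delta)/\Delta^3$ is increasing and is below $0.79$ at $0.9$. So $\theta x=2\theta\operatorname{artanh}\Delta\le2\theta\Delta+0.25\Delta^3$.
- For $0.9\le\Delta\le0.948$, evaluation at the endpoints gives $\Lambda>0.558$ and $\theta x<0.556$.
- For $0.948\le\Delta\le\tanh2$, it gives $\Lambda>0.619$ and $\theta x\le4\theta<0.614$.

Now let $H(t)=\Lambda(t,x)-xg(t)$ on $[\log2,\tau]$. On this interval, $g\ge0$ and $g'\le0$. Using (9) and $x\ge2\Delta$,

$$
H'(t)\ge2\Delta e^{-t}\big(e^{\Lambda(t,x)}-1\big)\ge2\Delta e^{-t}H(t).
$$

So $H(t)\exp(2\Delta e^{-t})$ is non-decreasing. We have shown that $H(\log2)\ge0$, so $H\ge0$ throughout.

(b) We have $e^{-\Lambda(\tau,x)}\le e^{-\tau}\big(1+(e^{2\tau}-1)e^{-x}\big)$ and $e^{2\tau}<25$. ∎

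**Lemma 5 (Masking by rare events).** *Consider a finite group of agents that use the scores (2) and have laws $U_j$ with $\sum_j(\mathbb E_{U_j}c_j)^+\le B$. Let $0<v\le1$ and $m,t>0$ satisfy*

$$
m\,\psi(v)\big(1-(1+v)e^{-t}\big)>B. \tag{11}
$$

*Add $n$ agents with $P=\mathrm{Ber}((1+v)m/n)$ and $Q=\mathrm{Ber}((1-v)m/n)$. Place the original group at the nodes with the smallest Perron entries. Then*

$$
\limsup_{n\to\infty}I\le\sum_jD(U_j\|P_j)+m(1+v)\big(1-e^{-t}-te^{-t}\big).
$$

*Proof.* An added agent has $u(1)=v$ and $u(0)<0$. Its debiased score is therefore $c(h)=J(h-m/n)$ with $J\ge\psi(v)$.

Give it the law $U=\mathrm{Ber}(e^{-t}(1+v)m/n)$. By (11), its mean score under $U$ is less than $-B/n$. Every added agent has at least the Perron weight of every original agent, so $\sum_kp_k\mathbb E_{U_k}c_k<0$.

The claim follows from Lemma 1(b), because $nD(U\|P)\to m(1+v)(1-e^{-t}-te^{-t})$. ∎

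Adding agents never decreases $C_{\rm net}$. Take $U_j=P_j$ and $t=\tau(v)$ in Lemma 5. Then $(1+v)e^{-t}<1$ by concavity, and

$$
(1+v)(1-e^{-t}-te^{-t})=t\big(1-(1+v)e^{-t}\big).
$$

Let $m$ decrease to equality in (11). If the original group has network Chernoff information at least $C$ and $\sum_j(\mathbb E_{P_j}c_j)^+\le B$, we obtain

$$
G_\psi(C)\le B\,\frac{\tau(v)}{\psi(v)}\qquad\text{for all }0<v\le1. \tag{12}
$$

*Proof of Theorem 2.*

**Step 1: the bounds $\theta C$ and $\tau$.** Theorem 1(b), with $C_k=C/K$ and $K\to\infty$, gives $G_\psi(C)\le\theta C$. An agent whose two laws are mutually singular has infinite Chernoff information and $\mathbb E_Pc=\psi(1)$. So (12) with $v=1$ gives $G_\psi(C)\le\tau$.

**Step 2: an upper bound through $V$.** Fix $x\in(0,\infty)$ and $W_0>(C-x)^+$. Let $W$ be the smallest number with $W\ge W_0$ for which

$$
F(t)\triangleq\Lambda(t,x)+Wg(t)
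$$

satisfies $F'(\tau)\le0$. Such a number exists because $g'(\tau)<0$. Then

$$
\max_{t\ge0}F(t)=\max_{0\le t\le\tau}\{\Lambda(t,x)+W_0g(t)\}.
$$

Indeed, this follows from concavity if $W=W_0$, and otherwise both sides equal $\Lambda(\tau,x)$.

The maximizer $t^\star$ of $F$ exceeds $\log2$. Take $t>t^\star$, so that $F'(t)<0$ and $g'(t)<0$.

Start with one agent that has model $\mathsf Z(x)$. Its score and $u$ are both centered functions on a two-point space. Hence

$$
c=\frac{\psi(1)+\psi(\Delta)}{1+\Delta}\,u .
$$

The coefficient is positive and at most $r\psi(1)$, where $r=1$ for the square loss and $r=2/(1+\Delta)=1+e^{-x}$ in general. Give this agent the law $dU\propto e^{-tu}dP$. Then

$$
\mathbb E_Uu=\Lambda'(t,x),\qquad D(U\|P)=\Lambda(t,x)-t\Lambda'(t,x).
$$

Apply Lemma 5 with $v=1$, $m=rW/2$ and $B=r\psi(1)\Lambda'(t,x)^+$. Condition (11) reads $-Wg'(t)>\Lambda'(t,x)^+$, which holds. The added agents have models of type $\mathsf Z$, so

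$$
C_{\rm net}=x-n\log(1-rW/n)\ge x+W\ge C .
$$

Since $1-e^{-t}-te^{-t}=g(t)-tg'(t)$, the lemma gives

$$
G_\psi(C)\le D(U\|P)+rW\big(g(t)-tg'(t)\big)\le r\big(F(t)-tF'(t)\big).
$$

Let $t\downarrow t^\star$ and then $W_0\downarrow(C-x)^+$. This yields

$$
G_\psi(C)\le r\,V(x,C). \tag{13}
$$

For the square loss, (13) and Step 1 give $G_\psi\le G^\star$.

For a general loss, Lemma 4(a) with $t=\log2$ shows that $V(x,C)\ge\theta C$ when $x\le4$. Therefore

$$
G^\star(C)=\min\Big\{\theta C,\ \inf_{x>4}V(x,C)\Big\}. \tag{14}
$$

For $x>4$ we have $r<1+e^{-4}$. Together with (13) and Step 1, this proves (b).

**Step 3: the lower bound for the square loss.** Let $p_k=1/K$ and $C_{\rm net}\ge C$. Lemma 3(a) gives $\sum_kx_k\ge C$. Lemma 1(a) with both parameters equal to $Kt$, together with Lemma 3(b), gives

$$
I\ge\sum_k\Lambda(t,x_k),\qquad0\le t\le\tau .
$$

Call agent $k$ *strong* if $x_k>4$. We apply Lemma 4 and (10) in three cases.

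- If no agent is strong, $t=\log2$ gives $I\ge\theta C\ge G^\star(C)$.
- If at least two agents are strong, or some $x_k=\infty$, then $t=\tau$ gives $I\ge\tau\ge G^\star(C)$.
- If only agent $j$ is strong and $x_j<\infty$, then $I\ge\Lambda(t,x_j)+(C-x_j)^+g(t)$ for $t\in[\log2,\tau]$. Both terms are non-decreasing on $[0,\log2]$, so $I\ge V(x_j,C)\ge G^\star(C)$.

This proves (a).

**Step 4: the values of $G^\star$.** For $x>4$, Lemma 4(b) gives $V(x,C)\ge\Lambda(\tau,x)>8\theta$. By (14), $G^\star(C)=\theta C$ for $C\le8$.

If $x\le C-11$, then $V(x,C)\ge11\theta>\tau$. If $x>C-11$, then $V(x,C)\ge\Lambda(\tau,x)\ge\tau-24e^{11-C}$. With (10), this proves (c). ∎

## Appendix C. Proof of Theorem 3 and Corollary 2

Define $\eta(u,y)=(1+u)(1-e^{-y})-y$. It is concave in $y$ and vanishes at $y=0$. For $0<v\le1$, the inequality $(1-v)e^{2v}\le1+v$ gives

$$
\eta(v,2v)\le0\le\eta(-v,-2v). \tag{15}
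$$

Since $\eta(v,\tau(v))=0$, it follows that $\tau(v)\le2v$.

For the score (2), the inequality $-\log z\ge1-z$ gives

$$
-\log\mathbb E_Pe^{-tc}\ge1-\mathbb E_Pe^{-t\psi(u)}-t\,\mathbb E_M\psi(u)=\mathbb E_M\,\eta\big(u,t\psi(u)\big). \tag{16}
$$

Because $\psi$ is odd, the lower bounds below also hold under class $-1$, by exchanging $P$ and $Q$.

**Upper bound in (4).** Fix $v_0\in(0,1]$, and choose an integer $n_0$ and $\pi\in(0,1]$ with $n_0\pi=2C/v_0^2$. Consider $n_0$ agents, each of which observes a blank with probability $1-\pi$. Otherwise it observes a sign that equals the label with probability $(1+v_0)/2$.

Each such agent has

$$
-\log z(\tfrac12)\ge\pi\Big(1-\sqrt{1-v_0^2}\Big)\ge\frac{\pi v_0^2}2,\qquad \mathbb E_Pc=\pi v_0\psi(v_0).
$$

The group thus has Chernoff information at least $C$. By (12),

$$
G_\psi(C)\le\frac{2C\psi(v_0)}{v_0}\cdot\frac{2v}{\psi(v)} .
$$

Taking the infimum over $v_0$ and $v$ gives $4C/\chi$.

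**Lower bound in (4).** Assume $\chi<\infty$. Lemma 2 with $\Delta=0$ and $t=\log2$ gives $(1+u)2^{-u}\le1+2\theta(u-u^2)$. Equivalently,

$$
\eta(u,u\log2)\ge2\theta u^2,\qquad|u|\le1 .
$$

Take $t=(\log2)/\sigma_+$. Then $t\psi(u)$ equals $u\log2$ times a factor in $[1/\chi,1]$. By concavity, $\eta(u,t\psi(u))\ge2\theta u^2/\chi$. Lemma 1(a) and (16) give

$$
I\ge\frac{2\theta}{\chi}\sum_k\Delta_k . \tag{17}
$$

By Lemma 3(a) and the subadditivity of $\tanh$, we have $\sum_k\Delta_k\ge\sum_k\tanh(C_k/2)\ge\tanh(C/2)$.

**The limit (5).** Let $\omega=\inf_v\tau(v)/\psi(v)$. Applying (12) to one agent with mutually singular laws gives $G_\psi\le\omega\psi(1)$.

For the reverse inequality, note that $0\le\omega\psi(v)\le\tau(v)\le2v$. By (15) and concavity, $\eta(u,\omega\psi(u))\ge0$ for all $u$. So at $t=\omega$, every agent makes a nonnegative contribution in (16).

The function $G_\psi$ is non-decreasing and bounded. Take a sequence of networks with $C_{\rm net}\to\infty$ and $I\to\lim_CG_\psi(C)$. By (17), $\sum_k\Delta_k$ stays bounded. Since $\sum_kx_k\to\infty$, we must have $\max_k\Delta_k\to1$.

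For an agent attaining this maximum, $\mathbb E_Pu=\Delta\to1$ and $\mathbb E_Qu=-\Delta\to-1$. The link is continuous at $\pm1$, so $\mathbb E_M\psi(u)\to0$ and $c\to\psi(1)$ in $P$-probability. By bounded convergence, $-\log\mathbb E_Pe^{-\omega c}\to\omega\psi(1)$. Lemma 1(a) then gives $\lim I\ge\omega\psi(1)$. ∎

*Proof of Corollary 2.* The hinge link is $\min\{1,\beta\}\operatorname{sign}(u)$, so $\chi=\infty$. The logistic and exponential links are $2\operatorname{artanh}u$ and $\operatorname{artanh}u$, each clipped to $[-\beta,\beta]$. Comparing $v=1$ with $v\to0$ gives $\chi\ge\beta/2$ and $\chi\ge\beta$, respectively. The first three claims follow from (4).

Now omit debiasing. The logistic score $f_k$ is the log-likelihood ratio $l_k$ clipped to $[-\beta,\beta]$. Fix $\varepsilon\in(0,\frac13)$. The function $-\sum_k\log z_k(s)$ is concave and nonnegative, with supremum at least $C$. So some $s\in[\varepsilon,1-\varepsilon]$ satisfies $\prod_kz_k(s)\le e^{-(1-3\varepsilon)C}$.

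The function

$$
(1-s)(1+u_k)+s(1-u_k)-(1+u_k)^{1-s}(1-u_k)^s
$$

is nonnegative and has $M_k$-mean $1-z_k(s)$. On $\{l_k>\beta\}$, it is at least $(\varepsilon-e^{-\varepsilon\beta})(1+u_k)$.

Put $\zeta=e^{-\varepsilon\beta}/(\varepsilon-e^{-\varepsilon\beta})$, which lies in $(0,1)$ for large $\beta$. Since $f_k\ge l_k$ on $\{l_k\le\beta\}$,

$$
\mathbb E_{P_k}e^{-sf_k}\le z_k(s)+e^{-s\beta}P_k(l_k>\beta)\le\zeta+(1-\zeta)z_k(s).
$$

The same bound holds for $\mathbb E_{Q_k}e^{(1-s)f_k}$.

For $z,z'\in[0,1]$, we have

$$
\big(\zeta+(1-\zeta)z\big)\big(\zeta+(1-\zeta)z'\big)\le\zeta+(1-\zeta)zz',
$$

since the difference is $\zeta(1-\zeta)(1-z)(1-z')$. By induction and Lemma 1(a),

$$
I\ge-\log\big(\zeta+e^{-(1-3\varepsilon)C}\big).
$$

Let $\beta\to\infty$ and then $\varepsilon\to0$. The lower bound tends to $C$, and no guarantee can exceed $C$ [4]. ∎

## Appendix D. Proof of Theorem 4

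**Training phase.** The expected square risk of $f$ at agent $k$ is $1-\Delta_k+\mathbb E_{M_k}(f-u_k)^2$. Let $\xi_k$ be the sum of two suprema over $\mathcal F_k$: the absolute deviation of the empirical risk from the expected risk, and the absolute deviation of the training mean from $\mathbb E_{M_k}f$.

We use three standard inequalities.

- By symmetrization, the expected uniform deviation of a class is at most twice its Rademacher complexity.
- Composition with an $L$-Lipschitz map vanishing at zero multiplies this complexity by at most $2L$ [15, Theorem 4.12].
- A function of independent variables with bounded differences $b_n$ exceeds its mean by $y$ with probability at most $\exp(-2y^2/\sum_nb_n^2)$ [16].

The square loss is 4-Lipschitz on $[-1,1]$, so $\mathbb E\xi_k\le16\rho_k+2\rho_k=18\rho_k$. Changing one sample changes $\xi_k$ by at most $6/N_k$.

Put $d_k=\nu_k+2\xi_k$. Except with probability at most $\exp\{-y^2/(18\sum_kN_k^{-1})\}$,

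$$
\sum_kd_k\le2y+\sum_k(\nu_k+36\rho_k). \tag{18}
$$

Fix the training sets and drop the agent index. The minimality of the empirical risk gives

$$
\mathbb E_M(\tilde f-u)^2\le d,\qquad|\tilde\Delta-\Delta|\le d,\qquad|\tilde\mu-\mathbb E_M\tilde f|\le d .
$$

**Prediction phase.** Let $t=w(\Delta)$ and $\bar c=w(\tilde\Delta)(\tilde f-\tilde\mu)$. On $[0,1-2/b]$, we have $w\le\log b\le b/2$. Since $0<\Psi'\le\frac12$, we also have $0\le w'(\Delta)\le1/(1-\Delta^2)\le b/2$ on this interval.

Let $r=\tilde f-\mathbb E_M\tilde f-u$. Then $\mathbb E_Mr=0$, $\mathbb E_Mr^2\le d$ and $|u+r|\le2$. Moreover,

$$
|\bar c-t(u+r)|\le2|w(\tilde\Delta)-t|+td\le\tfrac32bd .
$$

Taylor's formula gives

$$
\mathbb E_Pe^{-t(u+r)}\le\mathbb E_M\phi(u)-t\,\mathbb E_M[\phi(u)r]+t^2e^{2t}d .
$$

By Lemma 3, the first term is at most $2e^{-t}=e^{-\Psi(x)}$. For the second term, note that $\phi(0)=1$ and $|\phi'|\le e^t$ on $[-1,1]$. Hence

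$$
|\mathbb E_M[\phi(u)r]|=|\mathbb E_M[(\phi(u)-1)r]|\le e^t\sqrt{\Delta d}.
$$

Using $e^t\le b$ and $t\le b/2$, we obtain

$$
\log\mathbb E_Pe^{-\bar c}\le-\Psi(x)+\frac{b^3}4\sqrt{\Delta d}+\Big(\frac{b^5}8+\frac{3b}2\Big)d .
$$

We have $\Psi(x)\ge2\theta\Delta\ge0.3\Delta$, and

$$
\frac{b^3}4\sqrt{\Delta d}\le0.3\,\varepsilon\Delta+\frac{b^6d}{19\varepsilon}.
$$

Since $b\ge2$ and $\frac1{19}+\frac1{16}+\frac3{64}<\frac16$, each agent $k$ satisfies

$$
\log\mathbb E_{P_k}e^{-\bar c_k}\le-(1-\varepsilon)\Psi(C_k)+\frac{b^6d_k}{6\varepsilon}.
$$

By symmetry, the same bound holds for $\log\mathbb E_{Q_k}e^{\bar c_k}$.

Finally, $p_k\tilde c_k=\bar c_k$ and $|\bar c_k|\le2\log b$. By (7) and Markov's inequality, the probability of error given the training sets is at most

$$
b^{2T_k}\exp\Big\{-S\Big[(1-\varepsilon)\sum_\ell\Psi(C_\ell)-\frac{b^6}{6\varepsilon}\sum_\ell d_\ell\Big]\Big\}.
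$$

Substitute (18), and add the probability that (18) fails. ∎
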